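# Affine Scaling with Two-by-Two Blocks: Prescribed Motion on the Optimal Face and a Sharp Condition for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a linear program, affine scaling traces a path of finite length whatever the step sizes. We ask what happens when some scalar slacks become 2×2 matrices. Given a Lipschitz vector field supported inside a cube, we construct such a program whose optimal face is that cube. From an open set of starting points containing the central path, and with any fixed step up to the full ellipsoid step, the objective converges linearly to the optimum while the iterates follow the given field forever, within a prescribed tolerance per unit of time. In particular, the iterates need not converge. In the other direction, square-summable steps give finite length on every strictly feasible semidefinite program with a nonempty bounded optimal set. No other step sequence guarantees convergence of the iterates on this class.

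## 1. Introduction

The iterates of Dikin's affine scaling method [7] converge on linear programs even under degeneracy, as Tseng and Luo [11] showed. Birge and Rosa [4] gave a geometric reason. They split the search direction $v$ into parts parallel and orthogonal to the objective $c$, and bound the second part by the first with a lemma of Vanderbei and Lagarias [13]. This gives $\|v\|\le\alpha\,c^Tv$ for a constant $\alpha$, so the path has finite length. The lemma is about diagonal scaling matrices. What motion orthogonal to $c$ becomes possible if the scaling matrix has 2×2 blocks?

The known failures of the method on curved regions are of another kind. In the semi-infinite example of Vanderbei [12] and the semidefinite example of Muramatsu [10], the iterates converge, but to a nonoptimal point. The chaos found by Castillo and Barnes [6] in linear programs leaves the convergence of the primal iterates intact. Bolte and Pauwels [5] obtain nonconvergent central paths and Hessian flows, but with specially constructed barriers. For the logarithmic barrier of a semidefinite program, the central path converges by semialgebraic geometry (Halická, de Klerk and Roos [9]). We know of no earlier example in which Dikin's iterates on a semidefinite program have more than one limit point.

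We show that 2×2 blocks permit approximately any flow on the optimal face (Theorem 2), and that the limit points can approximate any smooth simple closed curve through the center of that face (Corollary 1). The motion comes from discretization, and its clock is $\sum\theta_k^2$, where $\theta_k$ is the fraction of the ellipsoid step taken. When this sum is finite, the path has finite length for blocks of any order (Theorem 1). Together these results identify exactly the step sequences that guarantee convergence of the iterates under assumptions A1–A3 below (Corollary 2).

Drift along a set of minimizers on a squared-step time scale is also known for normalized gradient descent [2], where it is a gradient flow. Our way of comparing iterates with a flow is modeled on Benaïm and Hirsch [3]. The programs we construct are large, repeat constraints, and have no strictly complementary solution. We do not settle the strictly complementary case.

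## 2. Block Problems and Affine Scaling

The problem is

$$\max\ c^Tx\quad\text{subject to}\quad S(x)=b-\mathcal Ax\succeq0, \tag{1}$$

where $x\in\mathbb R^n$ and $S(x)$ is a block diagonal symmetric matrix of order $m$. Blocks of order one give a linear program. A block of order two is a three-dimensional second-order cone constraint. We keep the first three assumptions of [4]:

(A1) Some $x$ has $S(x)\succ0$, an optimal solution exists, and $c\ne0$;

(A2) The linear map $\mathcal A$ is injective;

(A3) The optimal set is bounded.

Write $\langle X,Y\rangle=\operatorname{tr}XY$ and $F(x)=-\log\det S(x)$, so that $\nabla F(x)=\mathcal A^*S(x)^{-1}$. The *central path* consists of the points where $\nabla F$ is a positive multiple of $c$. The method starts at a strictly feasible $x^0$.

**Affine Scaling Algorithm**

**Step 1. Search direction.** With $H_k=\nabla^2F(x^k)$, put

$$\gamma_k=\sqrt{c^TH_k^{-1}c},\qquad v^k=H_k^{-1}c/\gamma_k .$$

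This vector maximizes $c^Tv$ on the ellipsoid $v^TH_kv\le1$, whose translate by $x^k$ is feasible.

**Step 2. Step size.** Choose $\theta_k\in(0,1]$. The full step of [4] is $\theta_k=1$.

**Step 3. Update.** Put $x^{k+1}=x^k+\theta_kv^k$. Stop if $S(x^{k+1})$ is singular, which requires $\theta_k=1$.

A run that stops is counted as convergent.

## 3. Proof of Convergence for Square-Summable Steps

**Theorem 1.** *Under A1–A3, if $\sum\theta_k^2<\infty$, then $\sum\|x^{k+1}-x^k\|<\infty$ from every strictly feasible starting point.*

We may assume that the run is infinite and, after discarding finitely many steps, that all $\theta_k\le1/2$. Put

$$U_k=S(x^k)^{-1},\qquad T_k=\sum_{j<k}\theta_j/\gamma_j,\qquad P_k=\{x: S(x)\succeq0,\ c^Tx\ge c^Tx^k\}.$$

The sets $P_k$ decrease, and they are compact by A3. Let $D$ be the diameter of $P_0$, and let $\Phi_k=\max_{x\in P_k}\langle U_k,S(x)\rangle$. Two lemmas precede the proof.

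**Lemma 1.** *There are matrices $0\preceq R_k\preceq2\theta_k^2U_k$ such that*

$$\nabla F(x^{k+1})=\nabla F(x^k)+(T_{k+1}-T_k)c+\mathcal A^*R_k. \tag{2}$$

*Moreover, $\Phi_k\le\bar\Phi:=(m+\Phi_0)\exp(2\sum_j\theta_j^2)$ for all $k$.*

**Proof:** The matrix $Y=U_k^{1/2}(\mathcal Av^k)U_k^{1/2}$ has Frobenius norm one, and

$$U_{k+1}=U_k^{1/2}\left[I+\theta_kY+\theta_k^2Y^2(I-\theta_kY)^{-1}\right]U_k^{1/2}.$$

Let $R_k$ be the contribution of the last term in brackets. It satisfies the stated bounds, and (2) follows from $\mathcal A^*(U_k^{1/2}YU_k^{1/2})=H_kv^k=c/\gamma_k$.

Sum (2) and take the inner product with $x^k-x$, for $x\in P_k$. This gives

$$\langle U_k,S(x)\rangle+T_kc^T(x-x^k)=m+\Big\langle U_0+\sum_{j<k}R_j,\ S(x)-S(x^k)\Big\rangle\le m+\Phi_0+2\sum_{j<k}\theta_j^2\Phi_j .$$

Both terms on the left are nonnegative. By induction, the right side is at most $(m+\Phi_0)\prod_{j<k}(1+2\theta_j^2)\le\bar\Phi$. ■

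Next we attach to each iterate its continuous trajectory, parametrized as by Adler and Monteiro [1]. For $T\ge T_j$, define $x_j(T)$ by

$$\nabla F(x_j(T))=\nabla F(x^j)+(T-T_j)c .$$

This point is the unique minimizer of

$$F(x)+\langle U_j,S(x)\rangle-(T-T_j)c^Tx.$$

The minimizer exists because the first two terms have compact sublevel sets and the third is bounded below. We have $x_j(T_j)=x^j$, and monotonicity of $\nabla F$ gives $x_j(T)\in P_j$.

**Lemma 2.** *For all $T\ge T_{j+1}$, we have $\|x_{j+1}(T)-x_j(T)\|\le4D\bar\Phi\theta_j^2$.*

**Proof:** Write $x=x_j(T)$ and $x'=x_{j+1}(T)$, with slacks $S$ and $S'$, and suppose $x\neq x'$. By (2), $\nabla F(x')-\nabla F(x)=\mathcal A^*R_j$. Let $\lambda_i$ be the eigenvalues of $S^{-1/2}S'S^{-1/2}$, and let $\mu=\max|1-\lambda_i|$. The inner product with $x'-x$ gives

$$\frac{\mu^2}{1+\mu}\le\sum_i\frac{(1-\lambda_i)^2}{\lambda_i}=\langle R_j,S-S'\rangle\le\mu\langle R_j,S\rangle\le2\mu\bar\Phi\theta_j^2 .$$

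Both points $x\pm(x'-x)/\mu$ are feasible, and at least one lies in $P_0$. Since $x,x'\in P_0$ as well,

$$\|x'-x\|\le D\min(1,\mu)\le 2D\mu/(1+\mu)\le4D\bar\Phi\theta_j^2. \qquad ■$$

**Proof of Theorem 1.** Put $d_j(T)=x_{j+1}(T)-x_j(T)$ for $T\ge T_{j+1}$. The map $(\nabla F)^{-1}$ is continuous and semialgebraic. Hence the level sets of the coordinates of $x_0(\cdot)$ and of all the $d_j$ are fibers of finitely many semialgebraic families. In such a family, the number of connected components of a fiber is uniformly bounded [8, Chapter 3]. Let $N_0$ be a common bound.

By Banach's indicatrix formula, each of these coordinate functions has total variation at most $N_0$ times the length of its range. Thus $x_0(\cdot)$ has variation at most $nN_0D$. Extend $d_j$ by zero to $[0,T_{j+1})$. By Lemma 2, its variation is then at most $4(1+2nN_0)D\bar\Phi\theta_j^2$. Since

$$x^k=x_0(T_k)+\sum_{j\ge0}d_j(T_k)$$

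and $T_k$ increases, we obtain

$$\sum_k\|x^{k+1}-x^k\|\le nN_0D+4(1+2nN_0)D\bar\Phi\sum_j\theta_j^2<\infty. \qquad ■$$

## 4. Proof of Nonconvergence for All Other Steps

Let $Z=[-1,1]^d$. Given points $z^k$, steps with $\sum\theta_k^2=\infty$, and a constant $\kappa>0$, define

$$s_k=\kappa\sum_{j<k}\theta_j^2,\qquad \hat z(s)=z^k\quad\text{for } s_k\le s<s_{k+1}.$$

**Theorem 2.** *Let $f:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with compact support in $\operatorname{int}Z$ and flow $\varphi_s$, and let $\epsilon>0$. There is a problem (1) in variables $x=(z,y,t)$ that satisfies A1–A3 and has blocks of order at most two, objective $-t$, and optimal set $Z\times\{0\}\times\{0\}$. For this problem there are constants $\kappa,\kappa'>0$ and an open set $\mathcal O$ of strictly feasible points with the following properties.*

*(i) The set $\mathcal O$ projects onto $\operatorname{int}Z$ and contains the central path. On that path, $\|z\|\le\epsilon$.*

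*(ii) For every $x^0\in\mathcal O$ and all steps $\theta_k\in(0,1]$, the run is infinite and $t^{k+1}\le(1-\kappa'\theta_k)t^k$.*

*(iii) If in addition $\sum\theta_k^2=\infty$, then*

$$\|\hat z(s+s')-\varphi_{s'}(\hat z(s))\|\le\epsilon\qquad\text{for all } s\ge0,\ 0\le s'\le1 .$$

We describe a family of programs and prove three lemmas about it. A *cell* consists of a positive integer $\nu_i$ and a nonempty finite list $(a_j)_{j\in J_i}$ of affine functions positive on $Z$. Take cells $i=1,\dots,r$, with disjoint index sets $J_i$, and a positive integer $K$. The program is

$$\begin{aligned}\max\ -t\quad\text{subject to}\quad&-1\le z_l\le1&&\text{(each listed $K$ times)},\\&y_i\ge0&&\text{(listed $2\nu_i$ times)},\\&\begin{pmatrix}t&y_i\\y_i&a_j(z)\end{pmatrix}\succeq0&&(j\in J_i).\end{aligned} \tag{3}$$

It satisfies A1–A3, and its optimal set is $Z\times\{0\}\times\{0\}$. With $B(z)=-\sum_l\log(1-z_l^2)$, its barrier is

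$$F=KB(z)-\sum_i\Big[2\nu_i\log y_i+\sum_{j\in J_i}\log\big(ta_j(z)-y_i^2\big)\Big].$$

We run the algorithm on $N\ge2$ copies of the whole constraint list. This leaves the central path unchanged and is the same as using steps $\theta_k/\sqrt N$ on (3). In particular, the run never stops. Put

$$\sigma=\sum_i(|J_i|+\nu_i),\qquad \delta_k=\frac{\theta_k}{2\sqrt{N\sigma}}.$$

For $j\in J_i$, let

$$u_i=\frac{y_i^2}{t},\qquad p_j=\frac{u_i}{a_j(z)-u_i},\qquad q_j=p_j(1+p_j),$$

and define

$$e_i=\sum_{j\in J_i}p_j-\nu_i,\qquad Q_i=\sum_{j\in J_i}q_j,\qquad g_i=\sum_{j\in J_i}q_j\nabla\log a_j .$$

Since $\partial F/\partial y_i=2e_i/y_i$, the central path lies in $\{e=0\}$. As a function of $(z,\log u_i)$, the quantity $e_i$ has derivatives

$$\nabla_ze_i=-g_i,\qquad \partial e_i/\partial\log u_i=Q_i>0. \tag{4}$$

It increases from $-\nu_i$ to $\infty$ as $u_i$ runs through $(0,\min_{j\in J_i}a_j(z))$. So $u_i,p_j,Q_i,g_i$ are smooth functions of $(z,e)$ on the compact set $\Omega=Z\times[-\frac12,\frac12]^r$. Also $2Q_i-e_i\ge Q_i+\nu_i>0$. We write $|e|=\max|e_i|$.

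Three further matrices are needed:

$$L=\sum_j(1+p_j)^2\,\nabla\log a_j\,(\nabla\log a_j)^T,\qquad M=L-\sum_i\frac{2g_ig_i^T}{2Q_i-e_i},$$

$$\Gamma=(\nabla^2B)^{-1}=\operatorname{diag}\left(\frac{(1-z_l^2)^2}{2+2z_l^2}\right).$$

They are independent of $K$ and smooth on all of $\Omega$.

**Lemma 3.** *The matrix $V=(KI+\Gamma M)^{-1}\Gamma$ is smooth on $\Omega$. Let $h_i(z)$ be the value of $Vg_i/Q_i$ at $(z,0)$. If $\rho=|e|+\delta$ is small enough, one step of the algorithm satisfies*

$$\begin{aligned}t^+/t&=1-2\delta+O(\delta\rho),\\ z^+-z&=-\delta\sum_ie_ih_i(z)+O(\delta\rho^2),\\ e_i^+-e_i&=-\delta e_i+\delta^2Q_i(z,0)+O(\delta\rho^2).\end{aligned}$$

*The threshold for $\rho$ and the implied constants depend only on the cells and on $K$.*

**Proof:** Describe a displacement by $\Delta z$, $\eta_i=\Delta y_i/y_i$ and $\tau=\Delta t/t$, and put $\alpha_j=\Delta z^T\nabla\log a_j$. The Hessian form of $-\log(ta_j-y_i^2)$ is

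$$\big[(1+p_j)(\tau+\alpha_j)-2p_j\eta_i\big]^2-2(1+p_j)\tau\alpha_j+2p_j\eta_i^2 .$$

Expanding and summing, the Hessian form of $F$ is

$$\begin{aligned}\mathcal H={}&\Delta z^T(K\nabla^2B+L)\Delta z+\tau^2\sum_j(1+p_j)^2\\&+\sum_i\Big[2\tau g_i^T\Delta z-4\eta_i(Q_i\tau+g_i^T\Delta z)+2(2Q_i-e_i)\eta_i^2\Big].\end{aligned}$$

This form remains nonnegative when the term in $K$ is removed. Setting $\tau=0$ and minimizing over $\eta$ then shows that $M\succeq0$. Hence $\Gamma M$ has nonnegative eigenvalues, and $V$ is smooth on $\Omega$. For $z\in\operatorname{int}Z$, we have $V=(K\nabla^2B+M)^{-1}$.

The step has $\tau<0$, minimizes $\mathcal H$ for that value of $\tau$, and satisfies $\mathcal H=\theta^2/N=4\sigma\delta^2$. Stationarity in $\eta_i$ and $\Delta z$ gives

$$(2Q_i-e_i)\eta_i=Q_i\tau+g_i^T\Delta z,\qquad (K\nabla^2B+L)\Delta z=\sum_i(2\eta_i-\tau)g_i. \tag{5}$$

Consequently,

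$$2\eta_i-\tau=\frac{e_i\tau+2g_i^T\Delta z}{2Q_i-e_i},\qquad \Delta z=\tau V\sum_i\frac{e_ig_i}{2Q_i-e_i}. \tag{6}$$

Both quantities in (6) are $O(|\tau||e|)$. By Euler's identity and stationarity,

$$\mathcal H=\tfrac12\tau\,\partial_\tau\mathcal H=\tau\Big[\tau\sum_j(1+p_j)^2+\sum_i\big(g_i^T\Delta z-2Q_i\eta_i\big)\Big]=\tau^2\big(\sigma+O(|e|)\big).$$

Here we used $(1+p_j)^2-q_j=1+p_j$. Thus $\tau=-2\delta+O(\delta|e|)$ and $\eta_i=-\delta+O(\delta|e|)$. With (6), this proves the first two estimates.

For the third, note that

$$\frac{u_i^+}{u_i}=\frac{(1+\eta_i)^2}{1+\tau}=1+\frac{2\eta_i-\tau+\eta_i^2}{1+\tau}.$$

So $\log u_i$ changes by $2\eta_i-\tau+\delta^2+O(\delta^2\rho)$. This change and $\Delta z$ are both $O(\delta\rho)$. Taylor's formula and (4) give

$$e_i^+-e_i=Q_i(2\eta_i-\tau)-g_i^T\Delta z+Q_i\delta^2+O(\delta^2\rho).$$

By (5), the first two terms on the right add up to $e_i\eta_i=-\delta e_i+O(\delta|e|^2)$. Finally, $Q_i=Q_i(z,0)+O(|e|)$. ■

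Each step therefore pushes $e$ away from zero by order $\delta^2$, and the return of $e$ toward zero moves $z$. The net motion is described by

$$\omega(z)=-\sum_ig_i(z,0),\qquad \phi(z)=V(z,0)\,\omega(z)=-\sum_iQ_i(z,0)h_i(z).$$

**Lemma 4.** *Fix the cells and $K$. For every $\epsilon_1>0$ there is $\epsilon_2>0$ with the following property. If $|e^0|\le\epsilon_2$ and all $\delta_k\le\epsilon_2$, then $t^{k+1}\le(1-\delta_k)t^k$ for all $k$, and for every interval $I=\{k_1,\dots,k_2-1\}$,*

$$\Big\|z^{k_2}-z^{k_1}-\sum_{k\in I}\delta_k^2\phi(z^k)\Big\|\le\epsilon_1\Big(1+\sum_{k\in I}\delta_k^2\Big).$$

**Proof:** By Lemma 3, there is $C\ge1$ such that, whenever $\rho_k=|e^k|+\delta_k$ is small enough,

$$|e^{k+1}|\le(1-\delta_k/2)|e^k|+C\delta_k^2. \tag{7}$$

For small $\epsilon_2$, induction gives $|e^k|\le2C\epsilon_2$ for all $k$. So Lemma 3 applies at every step, and the bound on $t^{k+1}$ follows.

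Summing (7) gives

$$\sum_{k\in I}\delta_k|e^k|\le2|e^{k_1}|+2C\sum_{k\in I}\delta_k^2 .$$

Since $\rho_k=O(\epsilon_2)$, it follows that

$$\sum_{k\in I}\delta_k\rho_k^2=O(\epsilon_2)\Big(1+\sum_{k\in I}\delta_k^2\Big). \tag{8}$$

Now put $\zeta^k=z^k-\sum_ie_i^kh_i(z^k)$. The $h_i$ are Lipschitz on $Z$, and $z^{k+1}-z^k=O(\delta_k\rho_k)$. When Lemma 3 is substituted into $\zeta^{k+1}-\zeta^k$, the terms $\delta_ke_i^kh_i(z^k)$ cancel, leaving

$$\zeta^{k+1}-\zeta^k=\delta_k^2\phi(z^k)+O(\delta_k\rho_k^2).$$

Sum over $I$, and use (8) together with $\|\zeta^k-z^k\|=O(\epsilon_2)$. ■

It remains to show that the cells can produce essentially any field $\omega$.

**Lemma 5.** *For every continuous $\psi:Z\to\mathbb R^d$ and every $\epsilon'>0$, there are finitely many cells and a number $\beta>0$ such that $\|\beta\omega-\psi\|\le\epsilon'$ on $Z$.*

**Proof:** Each cell contributes to $\omega$ independently of the others, and a cell can be used again with a new variable $y_i$. By rational approximation of coefficients, the fields $\psi$ that can be approximated for every $\epsilon'$ form a closed convex cone $\mathcal K$ in $C(Z,\mathbb R^d)$.

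Fix a vector $\xi$ and an affine function $\ell$ positive on $Z$. We claim that $\xi/\ell\in\mathcal K$. For a large integer $\lambda$, take two cells, both with $\nu=\lambda^4$. The first contains

$$a_1=1+\lambda^{-3}\xi^Tz,\qquad a_2=1+\lambda^{-2}\ell(z),$$

and the second contains only $a_3=1-\lambda^{-3}\xi^Tz$. All estimates below are at $e=0$ and are uniform on $Z$ as $\lambda\to\infty$.

In the first cell, $p_1+p_2=\nu$. Since $a_1<a_2$, we have $p_1\ge\nu/2$. Therefore

$$u=\frac{a_1p_1}{1+p_1}=1+O(\lambda^{-3}),\qquad p_2=\frac{u}{a_2-u}=\frac{\lambda^2}{\ell}+O(\lambda).$$

It follows that $q_2\nabla\log a_2=O(\lambda^2)$ and

$$q_1=(\nu-p_2)(\nu+1-p_2)=\nu(\nu+1)-\frac{2\lambda^6}{\ell}+O(\lambda^5).$$

In the second cell, $p_3=\nu$ and $q_3=\nu(\nu+1)$. Together the two cells give

$$\omega=-\nu(\nu+1)\lambda^{-3}\Big(\frac1{a_1}-\frac1{a_3}\Big)\xi+\frac{2\lambda^3\xi}{\ell a_1}+O(\lambda^2)=\frac{2\lambda^3\xi}{\ell}+O(\lambda^2),$$

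because $1/a_1-1/a_3=O(\lambda^{-3})$. Dividing by $2\lambda^3$ proves the claim.

As $\xi$ may be replaced by $-\xi$, the cone $\mathcal K$ contains the closed linear span of the fields $\xi/(1-\chi^Tz)$, for $\chi$ near $0$. Their partial derivatives in $\chi$ at $\chi=0$ are uniform limits of difference quotients, so they belong to this span. These derivatives are $\xi$ times positive multiples of all the monomials in $z$. The Weierstrass theorem now gives $\mathcal K=C(Z,\mathbb R^d)$. ■

**Proof of Theorem 2.** Put $\epsilon'=\frac15\epsilon\exp(-\operatorname{Lip}f)$. We choose the cells, then $K$, then $N$.

The field $\psi=\Gamma^{-1}f$, extended by zero to the boundary, is continuous on $Z$. Choose cells and $\beta$ for it by Lemma 5. Since $\Gamma\preceq I/2$, we have $\|\beta\Gamma\omega-f\|\le\epsilon'/2$.

As $K\to\infty$, we have $KV\to\Gamma$ uniformly. Hence, for large $K$,

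$$\|\beta K\phi-f\|\le\epsilon'\quad\text{on }Z. \tag{9}$$

On the central path, $e=0$ and $K\nabla B(z)=\sum_j(1+p_j)\nabla\log a_j$. The right side is bounded independently of $K$, and $\|\nabla B(z)\|\ge2\|z\|$. So we may fix $K$ such that (9) holds and $\|z\|\le\epsilon$ on the central path.

Apply Lemma 4 with $\epsilon_1=\epsilon'/(1+2\beta K)$, and let $\mathcal O$ be the set of strictly feasible points with $|e|<\epsilon_2$. This gives (i). Set

$$\kappa'=\frac1{2\sqrt{N\sigma}},\qquad\kappa=\frac1{4N\sigma\beta K},$$

with $N\ge2$ so large that $\kappa'\le\epsilon_2$, $\kappa\le1$ and $\kappa\sup\|f\|\le\epsilon'$. Then $\delta_k=\kappa'\theta_k\le\epsilon_2$, and (ii) follows from Lemma 4.

For (iii), observe that $\delta_k^2=\beta K(s_{k+1}-s_k)$. Whenever $0\le s_{k_2}-s_{k_1}\le2$, Lemma 4 and (9) give

$$\Big\|z^{k_2}-z^{k_1}-\int_{s_{k_1}}^{s_{k_2}}f(\hat z)\Big\|\le3\epsilon'.$$

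Consecutive times $s_k$ differ by at most $\kappa$. Therefore, for $s\ge0$ and $0\le s'\le1$,

$$\Big\|\hat z(s+s')-\hat z(s)-\int_s^{s+s'}f(\hat z)\Big\|\le3\epsilon'+2\kappa\sup\|f\|\le5\epsilon'.$$

By Gronwall's inequality, $\hat z(s+s')$ is within $5\epsilon'\exp(\operatorname{Lip}f)=\epsilon$ of $\varphi_{s'}(\hat z(s))$. ■

**Corollary 1.** *Let $d\ge2$, let $\Lambda\subset\operatorname{int}Z$ be a smoothly embedded closed curve through the origin, and let $\epsilon>0$. There are a program of the form in Theorem 2 and an open set containing its central path with the following property. From every point of that set, and for all steps $\theta_k\in(0,1]$ with $\sum\theta_k^2=\infty$, every limit point of the iterates is optimal, and the set of limit points is within Hausdorff distance $\epsilon$ of $\Lambda\times\{0\}\times\{0\}$.*

**Proof:** Choose a smooth orthonormal normal frame along $\Lambda$, and use it to give coordinates to a thin tube around $\Lambda$. In the tube, let $f$ generate the flow that moves the base point once around $\Lambda$ in unit time and multiplies the normal coordinates by $\exp(-s)$. Cut $f$ off outside the tube so that its support lies in $\operatorname{int}Z$.

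Apply Theorem 2 with a tolerance $\epsilon_0$ such that $3\epsilon_0$ is less than both $\epsilon$ and the radius of the tube. Start in $\mathcal O$ with $\operatorname{dist}(z^0,\Lambda)<2\epsilon_0$. By (i), these starting points include the central path.

Since $2\exp(-1)+1<2$, property (iii) gives $\operatorname{dist}(\hat z(s),\Lambda)<2\epsilon_0$ at every integer time $s$. It also shows that, between consecutive integer times, $\hat z$ stays within $3\epsilon_0$ of $\Lambda$ and passes within $3\epsilon_0$ of every point of $\Lambda$.

Finally, $\sum\theta_k\ge\sum\theta_k^2=\infty$, so (ii) gives $t^k\to0$. The constraints $y_i^2\le ta_j(z)$ then give $y^k\to0$. ■

The curve may be chosen to pass within $\epsilon$ of every point of $Z$. The limit points of a single full-step run, started on the central path, are then $2\epsilon$-dense in the optimal face.

**Corollary 2.** *For a sequence $\theta_k\in(0,1]$, the following are equivalent.*

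*(a) $\sum\theta_k^2<\infty$.*

*(b) On every problem (1) satisfying A1–A3, the path has finite length from every strictly feasible starting point.*

*(c) On every such problem with blocks of order at most two, the iterates converge from every starting point on the central path.*

*A single program violates (c) for all sequences that violate (a).*

**Proof:** Theorem 1 shows that (a) implies (b), and (b) implies (c) at once. For the rest, apply Corollary 1 with $d=2$, with $\Lambda$ a circle of radius $1/4$ through the origin, and with $\epsilon=1/8$. No single point is within Hausdorff distance $1/8$ of this circle, so the iterates do not converge when (a) fails. ■
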